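\documentclass{article}
\usepackage[margin=35truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\SA}{\mathcal{F}^{(SA)}_S}
\newcommand{\FF}{\mathcal{F}^{(FF)}}
\newcommand{\dKS}{\delta_{\mathrm{KS}}}
\DeclareMathOperator{\boltz}{\mathbf{boltz}}

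\title{Why Is One Layer of Low-Rank Self-Attention\\ a Contextual Mapping? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kajitsuka and Sato proved that one softmax attention head with rank-one weight matrices is a contextual mapping, with an explicit separation between its outputs.
Their proof studies the first and second derivatives of the Boltzmann operator and imports a random projection lemma.
We give a self-contained proof from two short observations.
When two Boltzmann averages are compared after centering at one of them, the shared scores cancel and the largest remaining score outweighs all the others.
The projection directions are obtained, following Bang, by making a signed sum of unit vectors as long as possible.
The argument recovers the full theorem with a larger separation, whose formula involves neither the embedding dimension nor the sequence length.
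\end{abstract}

\section{Introduction}
The Transformer \citep{vaswani} is the standard architecture for sequence data, and its expressive capacity has been studied through both universal approximation and memorization \citep{yun,kim}.

The central difficulty in these studies is that one token may need different outputs in different sequences.
Feed-forward layers see one token at a time, so self-attention has to mark each token with its context.
A map that does this is called a contextual mapping.
The main theorem of \citet[Theorem~2]{ks} says that a single softmax head with rank-one weight matrices is enough, and bounds from below the distance between the resulting marks.

The construction behind this theorem is small, but its verification takes seven lemmas.
Five of them concern the Boltzmann operator, that is, the softmax-weighted mean of the attention scores.
They express it through the log-partition function and the entropy, find regions where it is monotone and concave, and compare it with its values on auxiliary vectors.
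The other two supply the projection direction, by way of a result of \citet{park}.

In this paper, we replace the analysis of the Boltzmann operator by one identity and one series estimate, and the projection result by a sign-flipping argument of a few lines.
The complete proof consists of Appendices~\ref{app:main} and~\ref{app:lemmas}, and it relies on no outside result.

We make the following contributions.
\begin{enumerate}
\item We prove directly that the Boltzmann operator separates all nonempty subsets of a finite set whose points are at least $3$ apart.
\item We deduce the theorem of \citet{ks} at full strength. In the exponent of the separation, a factor of order $|\V|^4 d\log n$ drops to order $|\V|^3$, where $\V$ is the vocabulary, $d$ the embedding dimension and $n$ the sequence length.
\item We show that the same argument covers attention masks and duplicate tokens.
\end{enumerate}

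\subsection{Related Works}
\textbf{Contextual mappings.}
\citet{yun} introduced contextual mappings, and \citet{kim} built one from $2n$ attention layers, a construction later adapted by \citet{lai}.
The closest work to ours is \citet{ks}, and we keep three of its ideas: the form of the rank-one weights, the reduction to the Boltzmann operator, and the small output matrix that lets the skip connection distinguish different tokens.
\citet{hu} extended their construction to weights of any rank, \citet{jiao} followed their method for masked attention, and \citet{he} applied the theorem to approximation rates.
We know of no earlier proof of the quantitative one-layer statement by a different route.
\citet{ks2} separated multisets of tokens with the help of a feed-forward network that encodes the tokens first.

\textbf{Generic injectivity.}
There are softer arguments for qualitative versions of the theorem.
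\citet{madden} used analyticity to show that scalar self-attention is injective for generic token and position embeddings.
\citet{cheng} combined analyticity with a limit in which the keys are scaled to infinity, and showed that one attention layer distinguishes contexts for a wide class of kernels.
These results give no explicit separation.
Like the limit argument, our Lemma~\ref{lem:boltz} rests on the classical principle that the largest surviving exponent controls an exponential sum.
What we add is that, after centering, the principle already applies at a gap of $3$ and gives the bound at once.

\textbf{Projection onto a line.}
Memorization proofs commonly project the data along a random direction, as in \citet[Lemma~13]{park}, which costs a factor of order $\sqrt d$.
We use instead the signed-sum argument from the solution of the plank problem by \citet{bang}; see also \citet{ball}.
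Lemma~\ref{lem:bang} and its proof are a special case of Bang's, and are included for completeness.

\section{Preliminaries}
\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\mZ_{:,k}$ for column $k$ of a matrix $\mZ$.
The symbols $\sigma_S$ and $\sigma_R$ stand for the column-wise softmax and the entry-wise ReLU.
Logarithms are natural.
The Boltzmann operator \citep{asadi} does not depend on the order of its arguments, so we define it on finite nonempty sets $A\subset\R$:
\begin{equation}
\boltz(A)=\frac{\sum_{x\in A}xe^x}{\sum_{x\in A}e^x}.
\end{equation}

\subsection{Transformer block}
We work with the model of \citet{ks}.
A single-head self-attention layer of head size $s$ sends $\mZ\in\R^{d\times n}$ to
\begin{equation}
\SA(\mZ)=\mZ+\mW^{(O)}\mW^{(V)}\mZ\,
\sigma_S\!\left[\big(\mW^{(K)}\mZ\big)^\top\big(\mW^{(Q)}\mZ\big)\right],
\end{equation}
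where $\mW^{(V)},\mW^{(K)},\mW^{(Q)}\in\R^{s\times d}$ and $\mW^{(O)}\in\R^{d\times s}$.
A feed-forward layer $\FF$, needed only in Section~\ref{sec:applications}, applies
$\vh\mapsto\vh+\mW^{(2)}\sigma_R[\mW^{(1)}\vh+\vb^{(1)}]+\vb^{(2)}$ to every column, with any hidden width.

\section{Rank-One Attention Separates Contexts}
\subsection{Problem setting}
We are given input sequences $\mX^{(1)},\dots,\mX^{(N)}\in\R^{d\times n}$, whose columns are called tokens.
Let $\V^{(i)}$ be the set of tokens of $\mX^{(i)}$, let $\V=\bigcup_{i\in[N]}\V^{(i)}$, and put $M=|\V|$.

\subsection{Background}
The next two notions are those used by \citet{ks}.

\begin{dfn}[Tokenwise Separatedness]
For $r_{\min},r_{\max},\epsilon>0$, the inputs are tokenwise $(r_{\min},r_{\max},\epsilon)$-separated if $r_{\min}<\|\vx\|<r_{\max}$ for all $\vx\in\V$, and $\|\vx-\vy\|>\epsilon$ for all distinct $\vx,\vy\in\V$.
\end{dfn}

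\begin{dfn}[Contextual Mapping]
A map $q:\R^{d\times n}\to\R^{d\times n}$ is an $(r,\delta)$-contextual mapping for the inputs if, for all $i,j\in[N]$ and $k,l\in[n]$,
\begin{enumerate}
\item $\|q(\mX^{(i)})_{:,k}\|<r$, and
\item $\|q(\mX^{(i)})_{:,k}-q(\mX^{(j)})_{:,l}\|>\delta$ whenever $\mX^{(i)}_{:,k}\ne\mX^{(j)}_{:,l}$ or $\V^{(i)}\ne\V^{(j)}$.
\end{enumerate}
\end{dfn}

For separated inputs in which no sequence repeats a token, Theorem~2 of \citet{ks} provides a head with rank-one $\mW^{(V)},\mW^{(K)},\mW^{(Q)}$ that is an $(r_{\max}+\epsilon/4,\dKS)$-contextual mapping.
Their constant, with its factors regrouped, is
\begin{equation}\label{eq:ks}
\dKS=\frac{\epsilon(\log n)^2}{2E}\,e^{-E},
\qquad
E=(M+1)^4\,\frac{(2\log n+3)\pi d\,r_{\max}^2}{4\epsilon r_{\min}}.
\end{equation}
Most of their proof deals with two score vectors that share their largest entries.
The two Boltzmann averages are then very close and have different denominators, and the proof compares them by moving scores and tracking derivatives.
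This suggests a question.

\textbf{Can the shared scores be made to cancel exactly?}

\subsection{Self-attention without duplicate tokens}
They can, and this yields the theorem with a better constant.

\begin{thm}\label{thm:main}
Let $\mX^{(1)},\dots,\mX^{(N)}$ be tokenwise $(r_{\min},r_{\max},\epsilon)$-separated, and suppose that no sequence repeats a token.
For every head size $s\ge1$, there are rank-one matrices $\mW^{(O)},\mW^{(V)},\mW^{(K)},\mW^{(Q)}$ for which $\SA$ is an $(r,\delta)$-contextual mapping with
\begin{equation}
r=r_{\max}+\frac{\epsilon}{4},\qquad
\delta=\frac{\epsilon}{4R}\,e^{-2R},\qquad\text{where}\quad
R=\frac{3M^3r_{\max}^2}{\epsilon r_{\min}}.
\end{equation}
Moreover, $\delta\ge\dKS$.
\end{thm}

We outline the argument here and give every step in Appendix~\ref{app:main}.

\begin{proof}[Proof Overview]
Choose the weights so that, for each query token, the scores of the vocabulary lie in $[-R,R]$ and are at least $3$ apart.
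Scale the output matrix so that every token moves by less than $\epsilon/4$.
Different tokens then stay apart.
If keys and values use the same direction, each token moves by a multiple of the Boltzmann average of the scores it sees.
Two occurrences of one token in different contexts are therefore separated by the following lemma.

\begin{lem}\label{lem:boltz}
Let $R>0$, and let $S\subset[-R,R]$ be a set whose points are at least $3$ apart.
Then $|\boltz(A)-\boltz(B)|>e^{-2R}$ for all distinct nonempty $A,B\subset S$.
\end{lem}

To see why, put $\mu=\boltz(B)$.
The function $(x-\mu)e^x$ sums to zero over $B$, and its sum over $A$ is a positive multiple of $\boltz(A)-\mu$.
Subtracting the first sum from the second removes every shared score, and the term of the largest remaining score dominates.
\end{proof}

\begin{rem}[Masked self-attention]
Lemma~\ref{lem:boltz} allows $A$ and $B$ to have different sizes.
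The proof of Theorem~\ref{thm:main} thus applies unchanged when a mask restricts each position to a nonempty set of visible tokens.
Two outputs are then more than $\delta$ apart whenever their tokens or their visible sets differ.
\end{rem}

\subsection{Self-attention with duplicate tokens}
A gap of order $\log n$ lets the same argument keep track of multiplicities.
The next statement is proved in Appendix~\ref{app:duplicates} and is not used for Theorem~\ref{thm:main}.

\begin{pro}\label{pro:duplicates}
If sequences may repeat tokens, there is still a rank-one head of any size that is an $(r,\delta')$-contextual mapping, with $r$ and $R$ as in Theorem~\ref{thm:main} and
\begin{equation}
\delta'=\frac{\epsilon}{4n^2R'}\,e^{-2R'},\qquad R'=(1+\log n)R.
\end{equation}
Its outputs are more than $\delta'$ apart whenever the tokens differ or the sequences are not column permutations of each other.
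If $M\ge2$, then $\delta'\ge\dKS$.
\end{pro}

\section{Applications of the Separation}\label{sec:applications}
We record the two standard consequences, along the lines of \citet{yun} and \citet{ks}, without counting feed-forward parameters.

\subsection{Memorization by one Transformer block}
Thanks to Proposition~\ref{pro:duplicates}, labels that respect permutations can be memorized without positional encodings even when tokens repeat.

\begin{cor}[Memorization]\label{cor:memorization}
Let the inputs be tokenwise separated.
Suppose that $\mY^{(1)},\dots,\mY^{(N)}\in\R^{d\times n}$ satisfy $\mY^{(i)}_{:,k}=\mY^{(j)}_{:,l}$ whenever $\mX^{(i)}_{:,k}=\mX^{(j)}_{:,l}$ and $\mX^{(j)}$ is a column permutation of $\mX^{(i)}$.
Then some block $\FF\circ\SA$ with a rank-one head maps $\mX^{(i)}$ to $\mY^{(i)}$ for all $i\in[N]$.
\end{cor}

\subsection{Universal approximation with one attention layer}
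Memorizing a whole grid gives approximation on compact sets, with no grid cells to discard.

\begin{cor}[Universal approximation]\label{cor:universal}
Let $\Omega\subset\R^{d\times n}$ be compact and closed under column permutations, and let $f:\Omega\to\R^{d\times n}$ be continuous and permutation equivariant.
For $1\le p<\infty$, the function $f$ is a limit in $L^p(\Omega)$ of maps $\FF_2\circ\SA\circ\FF_1$ with a rank-one head.
\end{cor}

\section{Conclusions}
One softmax head separates contexts because the largest score on which two contexts disagree cannot be offset by the scores below it.
Centering turns this statement into a short proof, and Bang's argument provides the required scores in every dimension.
We have not tried to optimize the separation, and we leave open its best dependence on the size of the vocabulary.

\appendix

\section{Proof of Main Results}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
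\begin{proof}
Apply Lemma~\ref{lem:bang} to the at most $M^2$ differences of tokens, and again to the $M$ tokens.
This gives unit vectors $\vv,\vw\in\R^d$ such that
\begin{equation}\label{eq:directions}
|\vv^\top(\vx-\vy)|>\frac{\epsilon}{M^2},\qquad
|\vw^\top\vz|>\frac{r_{\min}}{M}
\end{equation}
for all distinct $\vx,\vy\in\V$ and all $\vz\in\V$.
Take any unit vector $\vu\in\R^s$ and set
\begin{equation}\label{eq:weights}
\mW^{(K)}=\mW^{(V)}=\vu\vv^\top,\qquad
\mW^{(Q)}=\frac{R}{r_{\max}^2}\,\vu\vw^\top,\qquad
\mW^{(O)}=\frac{\epsilon}{4r_{\max}}\,\vv\vu^\top.
\end{equation}
A query token $\vz$ gives the token $\vx$ the score $\beta_{\vz}\vv^\top\vx$, where $\beta_{\vz}=R\,\vw^\top\vz/r_{\max}^2$ satisfies
\begin{equation}\label{eq:beta}
\frac{3M^2}{\epsilon}<|\beta_{\vz}|<\frac{R}{r_{\max}}.
\end{equation}
By \eqref{eq:directions} and \eqref{eq:beta}, the map $\vx\mapsto\beta_{\vz}\vv^\top\vx$ is a bijection from $\V$ onto a set $S_{\vz}\subset[-R,R]$ whose points are at least $3$ apart.
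Let $A^{(i)}_{\vz}$ be the image of $\V^{(i)}$.
Since $\mX^{(i)}$ repeats no token, the output at $\vz=\mX^{(i)}_{:,k}$ is
\begin{equation}\label{eq:output}
\SA(\mX^{(i)})_{:,k}
=\vz+\frac{\epsilon}{4r_{\max}}\cdot\frac{\boltz(A^{(i)}_{\vz})}{\beta_{\vz}}\,\vv.
\end{equation}

The last fraction is a weighted mean of the numbers $\vv^\top\vx\in(-r_{\max},r_{\max})$ over $\vx\in\V^{(i)}$.
Hence every token moves by less than $\epsilon/4$, and every output has norm less than $r$.

If two tokens differ, their outputs are therefore more than $\epsilon/2$ apart.
In this case $M\ge2$, which forces $\epsilon<2r_{\max}$ and so $R>12$.
Thus $\epsilon/2>\delta$.

If both tokens equal $\vz$ and $\V^{(i)}\ne\V^{(j)}$, then $A^{(i)}_{\vz}$ and $A^{(j)}_{\vz}$ are distinct nonempty subsets of $S_{\vz}$.
By Lemma~\ref{lem:boltz}, \eqref{eq:beta} and \eqref{eq:output}, the distance between the outputs exceeds
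\begin{equation}
\frac{\epsilon}{4r_{\max}}\cdot\frac{e^{-2R}}{R/r_{\max}}=\delta.
\end{equation}

It remains to compare $\delta$ with \eqref{eq:ks}.
If $n=1$, then $\dKS=0$.
Otherwise $M\ge2$ and $R>12$.
From $(M+1)^4\ge4M^3$ and $\pi d\ge3$ we get $E\ge(2\log n+3)R\ge2R+2\log n$, and so $\dKS\le(\log n)^2n^{-2}\delta\le\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:memorization}}
\begin{proof}
For the head of Proposition~\ref{pro:duplicates}, equal output columns have equal labels.
Choose a linear functional that is injective on the finite set of output columns, and interpolate the labels by a continuous piecewise linear function of it.
This is a ReLU network with one hidden layer.
Since $\vh=\sigma_R[\vh]-\sigma_R[-\vh]$, another $2d$ neurons cancel the skip connection.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:universal}}
\begin{proof}
Extend $f$ continuously to a cube $[-L,L]^{d\times n}\supset\Omega$ by Tietze's theorem, and average over permutations to make the extension equivariant.
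The layer $\FF_1$ can apply any continuous piecewise linear function with finitely many pieces to all entries, so after an affine change of variable we may take the cube to be $[1,2]^{d\times n}$.

Let $\rho$ round each entry down to $G=\{1,1+1/D,\dots,2\}$.
Then $f\circ\rho\to f$ uniformly as the integer $D$ grows, so it suffices to approximate $f\circ\rho$ for fixed $D$.
The sequences in $G^{d\times n}$ have finitely many tokens, all nonzero, and are thus tokenwise separated.
If $\mX'$ is a column permutation of $\mX$ and $\mX_{:,k}=\mX'_{:,l}$, the permutation can be chosen to move position $k$ to $l$, and so $f(\mX)_{:,k}=f(\mX')_{:,l}$.
Corollary~\ref{cor:memorization} now gives a block $g=\FF_2\circ\SA$ with $g\circ\rho=f\circ\rho$.

Let $\FF_1$ be $\rho$ with its jumps replaced by linear ramps.
As the ramps narrow, $g\circ\FF_1\to g\circ\rho$ almost everywhere.
The convergence also holds in $L^p$, because $\FF_1$ maps the cube into itself and $g$ is bounded there.
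\end{proof}

\section{Technical Lemmas}\label{app:lemmas}
\subsection{Choice of directions}
\begin{lem}[\citealp{bang}]\label{lem:bang}
For any set $\mathcal{Z}\subset\R^d$ with at most $m$ elements, there is a unit vector $\vv$ such that $|\vv^\top\vz|\ge\|\vz\|/m$ for all $\vz\in\mathcal{Z}$.
\end{lem}
\begin{proof}
Discard the zero vector; if nothing is left, any $\vv$ works.
Choose the signs in $\vy_{\vz}=\pm\vz/\|\vz\|$ so that $\vh=\sum_{\vz\in\mathcal{Z}}\vy_{\vz}$ is as long as possible.
Flipping one sign cannot lengthen it, so $\|\vh-2\vy_{\vz}\|^2\le\|\vh\|^2$, that is, $\vh^\top\vy_{\vz}\ge1$.
Since $0<\|\vh\|\le m$, we may take $\vv=\vh/\|\vh\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:boltz}}
\begin{proof}
The $j$-th point of $S$ below a point $y\in S$ is at distance at least $3j$ from it.
Since $(1+u)e^{-u}$ decreases for $u\ge0$ and $e^3>20$,
\begin{equation}\label{eq:tail}
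\sum_{x\in S,\;x<y}(1+y-x)e^x
\le e^y\sum_{j\ge1}\frac{1+3j}{20^j}
=\frac{79}{361}\,e^y<\frac{e^y}{4}.
\end{equation}

Let $t$ be the largest point lying in exactly one of $A$ and $B$, say in $A$.
Put $\mu=\boltz(B)$ and $b=\max B$.
By \eqref{eq:tail}, $0\le b-\mu\le e^{-b}\sum_{x\in B}(b-x)e^x<1/4$.
As $t\ne b$, this gives $|t-\mu|>2$, and the triangle inequality yields
\begin{equation}\label{eq:triangle}
|x-\mu|\le|t-\mu|\,(1+t-x)\qquad\text{for }x<t.
\end{equation}

By the definition of $\mu$ we have $\sum_{x\in B}(x-\mu)e^x=0$, and hence
\begin{equation}\label{eq:identity}
\big(\boltz(A)-\mu\big)\sum_{x\in A}e^x
=\sum_{x\in A}(x-\mu)e^x-\sum_{x\in B}(x-\mu)e^x.
\end{equation}
On the right, the shared points cancel.
What remains is $(t-\mu)e^t$ and at most one term for each point of $S$ below $t$.
By \eqref{eq:triangle} and \eqref{eq:tail}, the right side has absolute value greater than $\frac34|t-\mu|e^t>\frac32e^{-R}$.
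On the left, \eqref{eq:tail} with $y=\max A$ gives $\sum_{x\in A}e^x<\frac54e^R$.
Dividing proves the lemma.
\end{proof}

\section{Extension to Duplicate Tokens}\label{app:duplicates}
\begin{proof}[Proof of Proposition~\ref{pro:duplicates}]
Use the weights \eqref{eq:weights} with $R'$ in place of $R$.
The norm bound and the case of different tokens are as in Appendix~\ref{app:main}.
For a fixed query $\vz$, we now have $0<|\beta_{\vz}|<R'/r_{\max}$, and the scores form a set $S\subset[-R',R']$ with gaps at least $3(1+\log n)$.
Since $1+\log n\le n$, for $j\ge1$ we have
\begin{equation}
\big(1+3j(1+\log n)\big)e^{-3j(1+\log n)}\le n^{-2}(1+3j)e^{-3j},
\end{equation}
so \eqref{eq:tail} holds with the improved bound $e^y/(4n^2)$.

Take two sequences that contain $\vz$ and are not column permutations of each other.
Their scores have multiplicity functions $m_1\ne m_2$ on $S$, each of total mass $n$.
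For $i=1,2$, let $b_i$ be the largest point with $m_i(b_i)>0$, and let
$\mu_i=\sum_x m_i(x)xe^x\big/\sum_x m_i(x)e^x$.
Formula \eqref{eq:output} holds with these averages in place of $\boltz$.
We may assume $b_1\ge b_2$.

The function $c=m_2(b_2)m_1-m_1(b_1)m_2$ takes integer values in $[-n^2,n^2]$.
It is not identically zero, since distinct functions of equal positive mass are not proportional.
Let $t$ be the largest point with $c(t)\ne0$.
If $b_1>b_2$ then $t=b_1$, and if $b_1=b_2$ then $c(b_2)=0$; in both cases $t\ne b_2$.
The improved bound gives $0\le b_2-\mu_2<1/4$, so $|t-\mu_2|>2$ and \eqref{eq:triangle} holds with $\mu=\mu_2$.
In place of \eqref{eq:identity} we have
\begin{equation}
(\mu_1-\mu_2)\,m_2(b_2)\sum_{x\in S}m_1(x)e^x=\sum_{x\in S}c(x)(x-\mu_2)e^x.
\end{equation}
Since $|c(t)|\ge1$ and $|c|\le n^2$, the right side has absolute value greater than $\frac34|t-\mu_2|e^t>e^{-R'}$.
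The factor multiplying $\mu_1-\mu_2$ is at most $n^2e^{R'}$.
Hence $|\mu_1-\mu_2|>n^{-2}e^{-2R'}$, and the outputs are more than $\delta'$ apart.

Finally, let $M\ge2$, so that $R>12$.
From $(M+1)^4\ge M^4+4M^3+4M^2\ge8M^3$ we get $E\ge(4\log n+6)R\ge2R'+4\log n$.
Therefore $\dKS\le(\log n)^2n^{-2}\delta'\le\delta'$.
\end{proof}

\end{document}
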